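# Breaking Depth: Tight Round Bounds for Canonical Symmetry Breaking in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic node representations break the symmetries of a graph either in parallel, which is fast, or sequentially, which aims at canonical eigenvectors but takes $n$ steps on $n$ nodes. We determine how much of this sequential work is necessary. We study *canonical rounds*, in which equivariant selectors of unlimited expressive power propose lists of feature perturbations, and the marked graph must not depend, up to isomorphism, on how the lists are ordered. With single-node perturbations, removing all symmetries takes $\Theta(n)$ canonical rounds in the worst case. If a list may consist of disjoint *sets* of nodes, $O(\log n)$ rounds suffice on every graph. This is optimal: some graphs need $\Omega(\log n)$ canonical rounds even with arbitrary real perturbations and any number of lists of polynomial size. We also show that, given a complete graph invariant as a black box, a canonical labeling can be computed in polynomial time from $O(\log^2 n)$ parallel batches of calls. The logarithmic bounds use the classification of finite simple groups.

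## 1 Introduction

A permutation-equivariant Graph Neural Network (GNN) gives isomorphic nodes the same embedding. It therefore cannot output an eigenbasis of a graph that has symmetries. Bevilacqua et al. (2025) address this by perturbing the features of selected nodes. Their *sequential breaking* algorithm takes the nodes from most-expressive selectors, orders them by ID, and aims to produce canonical eigenvectors in $n$ steps (their Theorem 4.3). Because this is slow, their main experiments use *parallel breaking*, which has no such guarantee.

The choice between one step and $n$ steps leaves a question open. *How many rounds of breaking are needed if the result must not depend on the node IDs?* Taking one node at a time from an orbit is always safe. Taking several at once is not, because the IDs then decide how the chosen nodes are positioned relative to each other.

In this work, we answer the question up to constant factors. The upper bound uses rounds that make as many independent choices as possible. Such a round splits *every* orbit, including those in which it chooses nothing. The main technical step is to show that this cannot continue for long.

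Our contributions are:

(1) A lower bound of $\Omega(\log^2 n/\log M)$ canonical rounds when lists have at most $M\ge n$ entries, and of $n/2$ canonical rounds when the entries are single nodes (Theorem 3.1, Proposition 2.4);

(2) A schedule of $O(\log n)$ canonical rounds for every graph, using most-expressive selectors and joint breakings of disjoint node sets (Theorem 4.1);

(3) A polynomial-time implementation that makes $O(\log^2 n)$ batches of calls to a complete invariant, where the standard reduction of Gurevich (1997) has linearly many adaptive steps (Theorem 4.2).

**Notation.** A graph $G=(\mathbf A,\mathbf X)$ is undirected, with nodes $[n]$ and features $\mathbf X$. *Marking* $G$ means appending columns to $\mathbf X$, and $(G,W)$ is $G$ marked by the columns $W$. Automorphisms preserve $\mathbf A$ and every column. We write $\mathbb 1_B$ for the indicator of $B\subseteq[n]$, and $\Gamma^{\mathcal F}$ for the permutation group that $\Gamma$ induces on an invariant set $\mathcal F$. Logarithms are to base 2.

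## 2 Node IDs and Canonical Breakings

Selecting orbits once and sorting them by ID is not enough. Theorem B.7 of Bevilacqua et al. (2025) asserts that this gives the same Lanczos vectors on isomorphic graphs, up to a row permutation. The assertion fails on a small graph.

**Example 2.1** (The 5-cycle). Take the cycle on $\mathbb Z_5$ with constant features, so that the selector lists all nodes. The starting vector $\mathbf V_1$ is a constant eigenvector, and Lanczos restarts at once, say at node $0$. It produces $\mathbf V_2\propto(4,-1,-1,-1,-1)$ and $\mathbf V_3=\frac12(0,1,-1,-1,1)$. These three vectors span an $\mathbf A$-invariant space, so Lanczos restarts at another node $v$ and produces $\mathbf V_4=(\mathbb 1_v-\mathbb 1_{-v})/\sqrt2$. Depending on the IDs, $v=\pm1$ or $v=\pm2$. On the support of $\mathbf V_4$, the vector $\mathbf V_3$ is positive in the first case and negative in the second. No row permutation matches the two outputs.

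The remedy is to recompute the selectors after a breaking. We count how often this must be done.

**Definition 2.2** (Canonical rounds). In a *round*, a selector maps the current marked graph $G$ to finite *lists* $h_1,\dots,h_L\subset\mathbb R^n$ and integers $1\le k_\lambda\le|h_\lambda|$. Each $h_\lambda$ is an equivariant function of $G$, and $L$ and the $k_\lambda$ are invariant. An *outcome* is a choice, for every $\lambda$, of an ordered $k_\lambda$-tuple of distinct entries of $h_\lambda$. The outcome is appended to the features.

The round is *canonical* if all outcomes give isomorphic marked graphs, that is, if $\operatorname{Aut}(G)$ is transitive on the outcomes. A *schedule* is a sequence of canonical rounds, and its *depth* is their number. It is *complete* if the final marked graph has no nontrivial automorphism.

After a round, the automorphism group is the stabilizer of the outcome. A *single-node list* has entries of the form $\mathbb 1_v$. For disjoint single-node lists, as used by Bevilacqua et al. (2025), every outcome arises by sorting according to some assignment of IDs. A *block list* consists of indicators of pairwise disjoint nonempty sets. Different lists may overlap. General lists also cover node tuples, overlapping sets, and sign choices $\{\mathbf u,-\mathbf u\}$ for an eigenvector.

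**Proposition 2.3** (Complete schedules and eigenvectors). *A schedule is complete on $G$ if and only if some equivariant function of the final marked graph is an orthonormal eigenbasis of $\mathbf A$. In that case, isomorphic inputs receive the same eigenbasis up to an isomorphism, whatever the outcomes.*

**Proposition 2.4** (Single-node breakings are sequential). *Every graph has a complete schedule of depth at most $n-1$ with single-node lists. On the perfect matching with constant features, every such schedule has depth at least $n/2$.*

With block lists, the matching takes two rounds: first order the edges, then choose an endpoint of each. We next ask how far such savings can go.

## 3 A Lower Bound on Breaking Depth

Let $G_d$ be the incidence graph of points and hyperplanes of the projective space of $\mathbb F_2^d$, with constant features. It has $n=2(2^d-1)$ nodes.

**Theorem 3.1** (Logarithmic depth is necessary). *There is an absolute constant $c$ such that the following holds for all large $d$ and all $M\ge n$. After $t$ canonical rounds on $G_d$ whose lists have at most $M$ entries each, an equivariant function of the marked graph outputs at most*
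$$4\cdot 2^{\,c\,t\log M/\log n}$$
*linearly independent vectors. In particular, every complete schedule with such lists has depth $\Omega(\log^2 n/\log M)$.*

The theorem does not restrict the number of lists, their entries, the numbers $k_\lambda$, or the computation performed by the selectors. For lists of polynomial size, each round multiplies the bound on the number of canonical eigenvectors by only a constant.

The proof finds one large subgroup that has a fixed point in *every* small action of $\mathrm{SL}_d(2)$. This subgroup fixes an entire outcome, however many lists there are.

## 4 A Schedule of Logarithmic Depth

### 4.1 Block Breaking Algorithm

Let $\Gamma$ be a permutation group on $[n]$. A *block* is a nonempty set whose images under $\Gamma$ are pairwise equal or disjoint. It remains a block for every subgroup. The orbit of a block is a *system*, and a union of systems is a *block family*. We identify a system with the block list of its indicators.

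A *primitive quotient* of a system is obtained by merging its members along an invariant partition, with at least two parts, on which $\Gamma$ acts primitively. A primitive system is its own primitive quotient. A system with $N\ge5$ members is *giant* if $\Gamma$ induces the alternating or symmetric group on it.

**Algorithm 1** (Block Breaking). Start with the family $\mathcal F$ of singletons. Until $\Gamma=\operatorname{Aut}(G)$ fixes every member of $\mathcal F$, perform the following round.

1. For each system in $\mathcal F$ with at least two members, add one primitive quotient to $\mathcal F$.
2. Go through the giant systems in $\mathcal F$. Keep a system with $N$ members as a list, with $k=N-2$, if the round remains canonical.
3. Go through all systems in $\mathcal F$ with at least two members. Keep a system as a list, with $k=1$, if the round remains canonical.
4. Order each kept list by smallest node ID, and mark $G$ with its first $k$ entries.

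The quotients and the order of traversal are chosen equivariantly, as specified in Appendix B.3.

**Theorem 4.1** (Logarithmic depth is sufficient). *There is an absolute constant $C$ such that, on every $n$-node graph, Algorithm 1 is a complete schedule with block lists and depth at most $C\log n$.*

Block lists have at most $n$ entries, so Theorem 3.1 applies to them. The worst-case depth is therefore $\Theta(\log n)$, both for block lists and for arbitrary lists of size at most $n^a$, for any fixed $a\ge1$.

The difficulty is that choices in one orbit can block choices in another. A blocked orbit does split, but it may lose only one element. Step 2 prevents prolonged slow progress for giant actions. For the remaining actions, we bound the length of subgroup chains along which an orbit keeps shrinking.

### 4.2 Using a Most-Expressive Model as a Black Box

Algorithm 1 uses the automorphism group, so its selectors might conceal a long sequence of GNN passes. We show that few sequential passes are needed.

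A *complete invariant* $\iota$ assigns strings to marked graphs, equal exactly for isomorphic graphs. A node-most-expressive GNN with exact outputs gives one by sorting its node embeddings. A *batch* is a collection of polynomially many calls to $\iota$, all specified before any is answered.

**Theorem 4.2** (Polylogarithmically many batches). *Given a complete invariant with values of polynomial length as an oracle, a deterministic polynomial-time algorithm computes generators of $\operatorname{Aut}(G)$ and a canonical labeling of $G$ using $O(\log^2 n)$ batches.*

The labeling gives a canonical eigenbasis, as in Proposition 2.3. The theorem also has a consequence that involves no GNN.

**Corollary 4.3** (Search to decision). *An isomorphism between two isomorphic $n$-node graphs can be found in polynomial time with $O(\log^2 n)$ rounds of parallel queries to the graph isomorphism decision problem.*

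## 5 Conclusion

Canonical symmetry breaking has worst-case depth $\Theta(n)$ with single-node lists and $\Theta(\log n)$ with block lists. Richer lists of polynomial size save at most a constant factor.

The lower bounds concern canonical rounds. They do not apply to a method that first injects all IDs and later removes their effect by solving graph canonization. The upper bounds rely on most-expressive models, for which no polynomial-time implementation is known. We do not claim that the number of batches in Theorem 4.2 is optimal.

## A Background on Finite Groups

We use the following known results. For $0\le j\le e$, let $L_j\le\mathrm{SL}_e(2)$ consist of the matrices $\operatorname{diag}(I_j,Y)$.

**Fact A.1** (Evra, Kindler & Lifshitz, 2024, Theorem 1.2, applied to a subgroup). There is an absolute constant $C_0$ such that every subgroup of index $I$ in $\mathrm{SL}_e(2)$ contains a conjugate of some $L_j$ of index at most $I^{C_0}$.

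Call $H\le\mathrm{GL}_d(q)$ *classical* if it has a normal subgroup $\Omega$ equal to $\mathrm{SL}_d(q)$, $\mathrm{SU}_d(\sqrt q)$, $\mathrm{Sp}_d(q)$ or $\Omega_d^\varepsilon(q)$ in its irreducible natural representation. For $d\ge13$, the group $\Omega$ is the last term of the derived series of $H$, and $[H:\Omega]\le q^3$. For given $d$ and $q$, it has one of at most five orders.

**Fact A.2** (Aschbacher, 1984; Liebeck, 1985; see Kleidman & Liebeck, 1990, Theorems 1.2.1 and 5.2.4). Let $d\ge13$, let $Z$ be the group of scalars, and suppose $H\le\mathrm{GL}_d(q)$ is not classical. Up to conjugacy, one of the following holds:

- (a) $H$ is reducible.
- (b) $H\le\mathrm{GL}_a(q)\circ\mathrm{GL}_b(q)$, with $d=ab$ and $a,b\ge2$.
- (c) $H\le\mathrm{GL}_{d/t}(q)\wr S_t$ or $H\le\mathrm{GL}_{d/t}(q^t).t$, with $t\ge2$.
- (d) $H\le(\mathrm{GL}_a(q)\circ\cdots\circ\mathrm{GL}_a(q)).S_t$, with $t$ factors, $d=a^t$ and $a,t\ge2$.
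- (e) $H\le Z\,\mathrm{GL}_d(q_0)$ for a proper subfield $\mathbb F_{q_0}$.
- (f) $d=r^m$ with $r$ prime, and $|H|\le q\,r^{2m}|\mathrm{Sp}_{2m}(r)|$.
- (g) $HZ/Z$ has order at most $q^{6d}$ or embeds in $S_{d+2}$.

**Fact A.3** (O'Nan–Scott; Liebeck, Praeger & Saxl, 1988). Let $P$ be primitive of degree $N$. Either $P\le\mathrm{AGL}_d(p)$ with $N=p^d$, or $P$ embeds in $\operatorname{Aut}(T)\wr S_s$ for a nonabelian simple group $T$. In the second case, either $N\ge|T|^{s/2}$, or $P\le P_0\wr S_s$ in product action, where $P_0$ is primitive of degree $N^{1/s}$ with socle $T$.

**Fact A.4.**

- (i) A 6-transitive group is alternating or symmetric. A primitive subgroup of $S_m$ not containing $A_m$ has index at least $\lfloor(m+1)/2\rfloor!$ (Dixon & Mortimer, 1996).
- (ii) A strict subgroup chain in $S_t$ has at most $3t/2$ steps (Cameron, Solomon & Turull, 1989).
- (iii) A simple group $T$ of Lie type and rank $r$ over $\mathbb F_q$ is a section of some $\mathrm{GL}_d(q')$ in the same characteristic, with $d\log q'=O(r\log q)$. Moreover $|\operatorname{Out}T|\le q^{O(r)}$, and nontrivial actions of $T$ have degree at least $q^{\Omega(r)}$. For $\mathrm{SL}_e(2)$ with $e\ge5$, the least such degree is $2^e-1$ (Kleidman & Liebeck, 1990, Chapter 5).
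- (iv) Let $P$ be primitive of degree $N$, and not a subgroup of $S_m\wr S_\ell$ acting on $\ell$-tuples of equal-sized subsets of $[m]$. Then every irredundant base of $P$, or of a subgroup of $P$, has fewer than $5\log N$ points (Kelsey & Roney-Dougal, 2021). Here an *irredundant base* is a sequence of points whose successive stabilizers strictly decrease to the identity.

## B Proofs

### B.1 Section 2 Proofs

*Proof of Proposition 2.3.* An automorphism of the marked graph fixes every column of an equivariant output. If the columns form a basis, the automorphism is the identity.

Conversely, suppose the group is trivial. There is then a unique isomorphism to a fixed representative of the isomorphism class, which orders the nodes equivariantly. For each eigenvalue in increasing order, project the vectors $\mathbb 1_v$ onto its eigenspace in this node order. Apply Gram–Schmidt, discarding zero residuals. This gives an equivariant eigenbasis. Finally, isomorphic inputs remain isomorphic after each canonical round. ∎

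*Proof of Proposition 2.4.* For the upper bound, choose one node per round from an equivariantly selected nontrivial orbit. The number of orbits increases each time.

In the matching, call an edge *free* if neither endpoint is marked. The endpoints of free edges form one orbit, and all other nodes are fixed. Every list of a canonical round is a single orbit. Two lists cannot both be the free orbit, since their first choices could be either equal or distinct. If there are at least two free edges, such a list must have $k=1$, since two choices could be either adjacent or nonadjacent. So each round touches at most one free edge, and all $n/2$ edges must be touched. ∎

### B.2 Section 3 Proofs

*Proof of Theorem 3.1.* The group $\operatorname{Aut}(G_d)$ contains $\mathrm{SL}_d(2)$ with index 2, so its order is at most $2^{d^2}$. Put
$$u=\lceil(10C_0\log M+4)/d\rceil=O(\log M/\log n).$$
Since the rounds are canonical, we may choose their outcomes. We show by induction that, as long as $tu\le d/2$, the graph after $t$ rounds can be made invariant under $L_{tu}\le\mathrm{SL}_d(2)$.

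Suppose the current group $\Gamma$ contains $S=L_{tu}\cong\mathrm{SL}_e(2)$, and that $(t+1)u\le d/2$. In particular $e\ge d/2$. Fix a list with $m$ entries and $k$ choices. Let $\Omega$ be its set of ordered $k$-tuples of distinct entries. We claim that $L_{(t+1)u}$ fixes an element of $\Omega$.

*Case $k\ge6$.* The group $\Gamma$ is $k$-transitive on the list. By Fact A.4(i), $2^m\le m!/2\le2^{d^2}$. Hence $m\le d^2<2^e-1$ for large $d$, and $S$ acts trivially on the list by Fact A.4(iii).

*Case $k\le5$.* The stabilizer in $S$ of any $\omega\in\Omega$ has index at most $M^5$. By Fact A.1, it contains an $S$-conjugate of some $L_{tu+j}$ of index at most $M^{5C_0}$ in $S$. Since $2^{e^2-2}\le|\mathrm{SL}_e(2)|\le2^{e^2}$, that index is at least
$$2^{e^2-2-(e-j)^2}\ge2^{ej-2}.$$
Thus $j\le u$. A conjugate of $L_{(t+1)u}$ therefore fixes $\omega$, so $L_{(t+1)u}$ itself fixes an image of $\omega$.

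The claim holds for each list separately, with the same subgroup. That subgroup fixes a whole outcome, which completes the induction.

The group $L_j$ fixes the first $j$ coordinates and is transitive on the nonzero values of the others. It has at most $2^{j+1}$ orbits on points, and likewise on hyperplanes. Equivariant outputs are constant on orbits, so their span has dimension at most $2^{tu+2}$ when $tu\le d/2$. When $tu>d/2$, we have $n<2^{2tu+2}$. In both cases the dimension is at most $4\cdot2^{2tu}$. A complete schedule allows dimension $n$ by Proposition 2.3, which gives the depth bound. ∎

### B.3 Section 4.1 Proofs

**Equivariant choices.** Fix a complete invariant $\iota$ with totally ordered values. The *labels* $\iota(G,\mathbb 1_B)$ and $\iota(G,\mathbb 1_B,\mathbb 1_{B'})$ identify the orbits of blocks and of pairs of blocks. Systems are traversed in order of their labels.

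To choose a primitive quotient of a system, start from its partition into single members. Go through the pair labels in order. Merge parts along all pairs with the current label, unless this would leave only one part. The result is invariant. If a strictly coarser invariant partition had at least two parts, the label of a pair joined only by that partition would have been accepted. So the quotient is primitive.

**Lemma B.1** (One round). *After a round of Algorithm 1, the new group is intransitive on every system of the enlarged family that had at least two members. It induces a 2-group on every system that was giant.*

*Proof.* Let $K$ be the stabilizer in $\Gamma$ of an outcome of the lists kept so far. Adding a system with $k$ choices keeps the round canonical exactly when $K$ is $k$-transitive on it. All outcomes have conjugate stabilizers, so this test does not depend on the outcome.

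In Step 3, a kept system acquires a fixed member, and a rejected system is already intransitive under $K$. This proves the first claim.

On a giant system kept in Step 2, the new group has order at most 2. Consider a rejected giant system $\mathcal B$ with $N$ members. Let $K_0$ be the kernel of $\Gamma$ on the giant systems kept before it. Then $K_0\le K$, and $K/K_0$ is a 2-group. Since $K_0\trianglelefteq\Gamma$, the group $K_0^{\mathcal B}$ is trivial or contains $A_N$. The latter is $(N-2)$-transitive, so $\mathcal B$ would have been kept. Hence $K_0^{\mathcal B}=1$, and $K^{\mathcal B}$ is a 2-group. ∎

For a prime $p$, let $\nu_p(H)$ be the largest number of steps, in a chain of subgroups of $H$, whose index is not a power of $p$. This quantity is at most $\log|H|$, vanishes on $p$-groups, and does not increase under taking subgroups or quotients. For $K\trianglelefteq H$,
$$\nu_p(H)\le\nu_p(K)+\nu_p(H/K),$$
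because each index is the product of the corresponding indices in $K$ and in $H/K$.

**Lemma B.2** (Chains in linear groups). *If $q$ is a power of $p$, then $\nu_p(\mathrm{GL}_d(q))\le23(2d-1)\log q$.*

*Proof.* We use induction on $d$, and then on $q$. Write $Q=\log q\ge1$. For $d\le12$, the bound $d^2Q$ suffices.

Let $d\ge13$ and take a chain ending in the trivial group. Along its initial classical terms, the subgroups $\Omega$ are nested, so at most five occur. Each accounts for at most $3Q+1$ strict steps. Thus at most $20Q$ strict steps precede the first nonclassical term $H$. It remains to prove
$$\nu_p(H)\le23(2d-1)Q-20Q.\tag{1}$$
We go through the cases of Fact A.2.

- In (a), the kernel of the action on an invariant subspace and its quotient is a $p$-group. Induction gives $\nu_p(H)\le23(2d-2)Q$.
- In (b), induction gives the same bound, since $a+b\le ab$.
- In (c) and (d), induction and Fact A.4(ii) give $\nu_p(H)\le23(2d-t)Q+3t/2$. In (d) this uses $at\le a^t$. Since $3t/2\le3(t-1)Q$, the bound is at most $23(2d-1)Q-20(t-1)Q$.
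- In (e), $\log q_0\le Q/2$, so $\nu_p(H)\le Q+23(2d-1)Q/2$.
- In (f), $\log|H|\le Q+(2\log d+3)\log d\le7dQ$.
- In (g), the order bound or Fact A.4(ii) gives $\nu_p(H)\le7dQ$.

Each bound implies (1). ∎

Say that a primitive group has *Johnson type* if it is a subgroup of $S_m\wr S_\ell$ acting on $\ell$-tuples of $\kappa$-subsets of $[m]$, where $m\ge64$, $1\le\kappa\le m/2$ and $\kappa\ell\ge2$.

**Lemma B.3** (Chains in primitive groups). *If a primitive group $P$ of degree $N\ge2$ is neither giant nor of Johnson type, then $\nu_p(P)=O(\log N)$ for some prime $p$.*

*Proof.* We apply Fact A.3. In the affine case, the translations form a normal $p$-subgroup, and Lemma B.2 applies.

Otherwise, $\nu_p(P)\le s(\nu_p(\operatorname{Aut}T)+3/2)$. Put $N_0=N^{1/s}$. It suffices to find $p$ with $\nu_p(\operatorname{Aut}T)=O(\log N_0)$. This is immediate for the finitely many sporadic groups, the Tits group, and $A_m$ with $m<64$.

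Suppose $T$ has Lie type, and let $p$ be its characteristic. Lemma B.2 and Fact A.4(iii) give $\nu_p(\operatorname{Aut}T)=O(r\log q)$. Moreover, $N_0$ is at least the square root of the least degree of a nontrivial action of $T$. Hence $\log N_0=\Omega(r\log q)$.

Suppose $T=A_m$ with $m\ge64$. Then $\nu_p(\operatorname{Aut}T)\le3m/2$, and we need $\log N_0=\Omega(m)$. This is clear if $N_0\ge|T|^{1/2}$. Otherwise, consider a point stabilizer of $P_0$, a maximal subgroup of $A_m$ or $S_m$.

- If it is intransitive on $[m]$, then $P_0$ acts on subsets. So $P$ is giant or of Johnson type, which we excluded.
- If it is transitive and imprimitive, with $b$ parts of size $a$, then $N_0=\prod_{j=1}^b\binom{ja-1}{a-1}\ge(b!)^{a-1}\ge2^{m/4}$.
- If it is primitive, Fact A.4(i) gives the required bound. ∎

**Lemma B.4** (Johnson type). *Let $P$ have Johnson type and degree $N$, and let $y$ be a point. There is a $P_y$-invariant set of at most $N^{2/3}$ points on which $P_y$ acts faithfully.*

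*Proof.* View $y$ as a subset of $\ell$ disjoint copies of $[m]$. Its *neighbors* are obtained by exchanging some $a\in y$ for some $b\notin y$ in the same copy. A permutation fixing $y$ and this neighbor fixes $a$ and $b$. So only the identity fixes $y$ and all its neighbors.

There are $\ell\kappa(m-\kappa)$ neighbors, and $N=\binom m\kappa^\ell$. For $\ell\ge2$, the required inequality follows from $\kappa(m-\kappa)\le\binom m\kappa$ and $\binom m\kappa\ge8$. For $\ell=1$ and $m\ge64$, it is direct when $\kappa=2,3$. For $\kappa\ge4$, it follows from $m^2/4\le\binom m4^{2/3}$. ∎

Write $\Gamma_t$ and $\mathcal F_t$ for the group and the family after $t$ rounds. The next proposition allows any initial block family.

**Proposition B.5** (Time to fix a block). *There is an absolute constant $C$ with the following property. If $B\in\mathcal F_t$ has a $\Gamma_t$-orbit of size $N$, then $B$ is fixed after at most $C\log N$ further rounds.*

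*Proof.* We use induction on $N$, the case $N=1$ being trivial. Let $\mathcal Q$ be the primitive quotient chosen for the system of $B$ in the next round. Let $N'=|\mathcal Q|$, let $P=\Gamma_t^{\mathcal Q}$, and let $B'\in\mathcal Q$ contain $B$.

It suffices to show that $B'$ is fixed within $C\log N'$ rounds. The orbit of $B$ then has size at most $N/N'$, and induction fixes $B$ within another $C\log(N/N')$ rounds. By Lemma B.1, every nontrivial orbit on $\mathcal Q$ splits in every round from now on.

*Case 1: $P$ is giant.* After one round, the group on $\mathcal Q$ is a 2-group. Orbit sizes are then powers of two, so each split at least halves them. The total is at most $1+\log N'$ rounds.

*Case 2: $P$ has Johnson type.* The size of a smallest orbit on $\mathcal Q$ at least halves in each round until it reaches one. So some $y\in\mathcal Q$ is fixed within $\log N'$ rounds. The neighbors of $y$ belong to the current family, and their orbits now have size at most $(N')^{2/3}$. By induction, all of them are fixed within another $\frac23C\log N'$ rounds. By Lemma B.4, all of $\mathcal Q$ is then fixed. The total is at most $C\log N'$ if $C\ge3$.

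*Case 3: all other $P$.* Take $p$ from Lemma B.3. For $s\ge t$, let $H_s=\Gamma_s^{\mathcal Q}$, and let $J_s$ be the stabilizer of $B'$ in $H_s$. The orbit size $|H_s|/|J_s|$ strictly decreases until $B'$ is fixed.

In all but at most $2\nu_p(P)$ of these rounds, both $[H_s:H_{s+1}]$ and $[J_s:J_{s+1}]$ are powers of $p$. In such a round, the orbit size is divided by a power of $p$ greater than one. There are therefore at most $2\nu_p(P)+\log N'=O(\log N')$ rounds. The implied constant does not depend on $C$, so a large enough $C$ covers all three cases. ∎

*Proof of Theorem 4.1.* Each round is canonical by construction and uses block lists. Apply Proposition B.5 to every singleton at time zero. ∎

### B.4 Section 4.2 Proofs

We use standard polynomial-time algorithms for orbits, pointwise stabilizers, group orders and reducing generating sets (Seress, 2003). Independent computations share their batches.

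Suppose the initial block family has polynomial size and we know generators of the group induced on it. A round of Algorithm 1 then needs two batches, one for pair labels and one for the labels of the enlarged family. The remaining tests are computations in the known group. A proper quotient has at most half as many members as its system, so the family grows by a factor of at most $3/2$ per round. It therefore has polynomial size throughout the $O(\log n)$ rounds.

**Lemma B.6** (Lifting). *Let $\mathcal F$ be a block family of polynomial size for $\Gamma=\operatorname{Aut}(G)$. Let $W,W'$ be tuples of marks in the same $\Gamma$-orbit, and let $K=\operatorname{Aut}(G,W)$ have orbits of size at most $N\ge2$ on $\mathcal F$. Given generators of $K^{\mathcal F}$, polynomial time and $O(\log N)$ batches suffice to find the action on $\mathcal F$ of some $g\in\Gamma$ with $gW=W'$.*

*Proof.* Run Algorithm 1 on $(G,W)$ and on $(G,W')$, both with initial family $\mathcal F$. The two marked graphs, together with their families, remain isomorphic, so the runs see the same labels. The second run needs no group: it keeps the systems with the same labels, and the same values of $k$, as the first. By Proposition B.5, all members of $\mathcal F$ have distinct labels after $O(\log N)$ rounds. Matching equal labels gives the restriction of an isomorphism. ∎

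Lifting allows us to *merge* two actions. Let $\mathcal F_1,\mathcal F_2$ be block families, and let $K$ be the kernel of $\Gamma$ on $\mathcal F_1$. Suppose we know $\Gamma^{\mathcal F_1}$ and $K^{\mathcal F_2}$. Let $W$ mark the members of $\mathcal F_1$ in a fixed order, and lift all generators of $\Gamma^{\mathcal F_1}$ to $\mathcal F_2$ simultaneously. Together with $K^{\mathcal F_2}$, the lifts generate $\Gamma^{\mathcal F_1\cup\mathcal F_2}$.

**Lemma B.7** (Finding the group). *Let $\mathcal F$ be a block family of pairwise disjoint sets for $\Gamma=\operatorname{Aut}(G)$, with orbits of size at most $N$, where $2\le N\le n$. Generators of $\Gamma^{\mathcal F}$ can be computed in polynomial time with $O(\log n\log N)$ batches.*

*Proof.* **Decomposition.** One batch gives the orbits on pairs of members of $\mathcal F$. From these, compute a maximal chain of invariant partitions of each system, by repeatedly taking a minimal coarsening generated by one orbit of pairs. The chains form a forest of height at most $\log N$, whose leaves are the members of $\mathcal F$. The stabilizer of each inner vertex acts primitively on its children.

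List the sets of siblings as $\Delta_1,\dots,\Delta_s$, level by level from the top. Their total size is at most $2|\mathcal F|$. Let $K_0=\Gamma$, and let $K_i$ fix every member of $\Delta_1,\dots,\Delta_i$. Each $K_i$ is the automorphism group of a known marked graph.

The group $K_{i-1}$ preserves every sibling set on the level of $\Delta_i$, so $K_i\trianglelefteq K_{i-1}$. Consequently $H_i=K_{i-1}^{\Delta_i}$ is subnormal in the primitive group $P_i$ induced on $\Delta_i$ by the stabilizer of its parent.

**Local groups.** We compute all $H_i$ simultaneously. Write $H=H_i$, $\Delta=\Delta_i$ and $\delta=|\Delta|$. Order $\Delta$ arbitrarily. One batch gives the orbits of the pointwise stabilizers of all prefixes, and hence $|H|$ and an irredundant base.

If $P_i$ is neither giant nor of Johnson type, this base has at most $c_1\log\delta$ points, for an absolute constant $c_1$. This follows from Fact A.4(iv), or from Fact A.4(ii) for subgroups of $S_m\wr S_\ell$ with $m<64$. Use the first applicable case below.

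1. *$|H|\in\{1,\delta!/2,\delta!\}$.* The order determines $H$. By subnormality, this covers every giant $P_i$.

2. *The base has at most $c_1\log\delta$ points.* Consider each base point and each of its images under the stabilizer of the earlier base points. Extend all these partial maps simultaneously, by one base point per batch. A final batch identifies the images of all members of $\Delta$. The resulting permutations generate $H$.

3. *Otherwise.* Here $P_i$ has Johnson type. Fix $y\in\Delta$, and let $\Delta'$ be the union of the $H_y$-orbits of size at most $\delta^{2/3}$. By Lemma B.4, $H_y$ is faithful on $\Delta'$. Compute its action there recursively. One batch extends every generator to $\Delta$: mark $y$ and $\Delta'$ before and after applying the generator, and match labels. Finally, use Lemma B.6 to map $y$ to each point of its $H$-orbit. These elements and $H_y$ generate $H$.

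**Assembly.** Within each level, merge consecutive intervals of sibling sets along a balanced binary tree. Then merge the levels from the bottom up. There are $O(\log n)$ stages, each taking $O(\log N)$ batches. The result includes the action of $\Gamma$ on the leaves.

The number of batches satisfies
$$R(N)\le R(N^{2/3})+O(\log n\log N),$$
so $R(N)=O(\log n\log N)$. The recursion has depth $O(\log\log n)$, and the total size of the families at most doubles at each depth. The running time and the batch sizes are therefore polynomial. ∎

*Proof of Theorem 4.2.* Apply Lemma B.7 to the singletons to obtain $\operatorname{Aut}(G)$. Then run Algorithm 1, using $O(\log n)$ further batches, and sort the nodes by their final labels. Isomorphic inputs give isomorphic final marked graphs, and hence the same relabeled graph. ∎

*Proof of Corollary 4.3.* Simulate $\iota$ by numbering isomorphism classes in order of first appearance, as in Schweitzer (2014, Theorem 9). Each batch needs one round of isomorphism queries, comparing every new marked graph with all current and earlier ones. Isomorphism of marked graphs reduces to graph isomorphism in the standard way. Apply Theorem 4.2 to both graphs with the same simulated invariant, and match their canonical labelings. ∎

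## C Related Work

**Canonical Eigenvectors.** Our starting point is the distinction between sequential and parallel breaking in Bevilacqua et al. (2025), who also consider joint breakings of several nodes. Ma et al. (2023) study sign and basis canonization, and Hordan et al. (2026) treat graphs with simple spectrum. Our results concern the number of adaptive rounds, with no restriction on the spectrum.

**Symmetric Choice.** Choosing only from orbits is the principle behind the symmetric choice logics of Gire & Hoang (1998) and Dawar & Richerby (2003). A canonical round is a simultaneous choice of this kind. We are not aware of earlier bounds on its worst-case depth.

**From Invariants to Canonization.** Gurevich (1997) converts a complete invariant into a canonical form sequentially. The closest predecessor of Theorem 4.2 is Köbler & Verbitsky (2006), who give reductions in polylogarithmic parallel time for classes with bounded rigidity index or small separators. Theorem 4.2 covers all graphs, but it bounds only the number of oracle batches and allows polynomial computation between them. Agrawal & Arvind (1996) find $k$ automorphisms with nonadaptive queries in time $n^{O(\log k)}$.

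**Permutation Groups.** Decomposing an action into a forest of primitive actions, and treating alternating factors separately, follows Babai, Luks & Seress (1987). The irredundant base bound of Kelsey & Roney-Dougal (2021) already gives logarithmic depth for a single primitive action outside the large-base family. It concerns chains of point stabilizers within that action. Theorem 4.1 must also handle the subgroups imposed by choices in other orbits, which is the purpose of Lemmas B.2 and B.3.
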